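\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{\bf Gaussian Error Bounds for Low Multilinear Rank Approximations from Kronecker Sketches of Square-Root Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Che, Wei and Yan compute a rank-$\mu$ Tucker factor from the Kronecker product of two Gaussian matrices with only about $\sqrt\mu$ columns each. We show that their error bound is false in general, and we identify a coherence parameter $\kappa$ that controls the failure. Two factors with $\sqrt\mu+\operatorname{polylog}\mu$ columns attain the error bound of an unstructured Gaussian test matrix of the same total size, including its leading constant, whenever $\kappa\le\sqrt\mu/\operatorname{polylog}\mu$. The constant is optimal, the range of $\kappa$ is optimal up to logarithms, and the bound does not depend on the mode sizes. The proof rests on an isotropic resolvent estimate and a smallest singular value bound for nearly square Kronecker sketches. For exact recovery no oversampling is needed.

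\bigskip\noindent{\bf Keywords:} Randomized algorithms; low multilinear rank approximation; Kronecker product; smallest singular value; partial trace.

\bigskip\noindent{\bf AMS subject classifications:} 15A69, 60B20, 65F55, 68W20
\end{abstract}

\section{Introduction}

Data indexed by three or more variables arise in signal processing, chemometrics and numerical simulation, and they are often compressed in the Tucker format \cite{KB}. We study the following problem for third-order tensors. Higher orders are discussed in Remark \ref{rem:order}.

\begin{problem}\label{prob}
Given $\A\in\R^{I_1\times I_2\times I_3}$ and ranks $\mu_n\le I_n$, find orthonormal matrices $Q_n\in\R^{I_n\times\mu_n}$ for which
\[
\widehat\A=\A\times_1Q_1Q_1^\top\times_2Q_2Q_2^\top\times_3Q_3Q_3^\top
\]
is close to $\A$ in the Frobenius norm.
\end{problem}

The standard deterministic methods compute a singular value decomposition (SVD) of each unfolding $A$ of $\A$ \cite{DDV,VVM}. Randomized methods \cite{CW,MSK,ZCX} work with a sketch $A\Omega$, where the test matrix $\Omega$ has $m$ columns. For a standard Gaussian $\Omega$ and $m\ge\mu+2$, Halko, Martinsson and Tropp \cite{HMT} prove that the projector $P$ onto the range of $A\Omega$ satisfies
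\begin{equation}\label{hmt}
\E\|A-PA\|_F^2\le\Big(1+\frac{\mu}{m-\mu-1}\Big)\Delta_{\mu+1}(A)^2,
\qquad \Delta_{\mu+1}(A)^2=\sum_{i>\mu}\sigma_i(A)^2 .
\end{equation}

Che, Wei and Yan \cite{CWY} take $\Omega=G\otimes H$, where $G$ and $H$ are Gaussian with slightly more than $\sqrt\mu$ columns each. This lowers the cost of the sketch by a factor of about $\sqrt\mu$. The method performs well in their experiments, and Minster, Li and Ballard \cite{MLB} find Kronecker test matrices to be as accurate as unstructured ones. To our knowledge this has no proof. The error bound in \cite[Theorem 4.1]{CWY} is false (Section \ref{sec:counter}), and the guarantees in \cite{HINRS,MLB} need at least $\mu$ columns in each factor.

Our main result explains this accuracy at the square-root size. We attach a coherence $\kappa$ to the leading right singular subspace of $A$. Let both factors have $L$ columns, so that $m=L^2$, and suppose that
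\[
L\ge\sqrt\mu+\operatorname{polylog}L\qquad\text{and}\qquad L\ge\kappa\cdot\operatorname{polylog}L .
\]
Then the bound in \eqref{hmt} holds with high probability up to a factor $1+o(1)$. The algorithm of \cite{CWY}, which truncates the sketch directly, obeys the same bound up to an absolute constant. The oversampling in the first condition is additive. The second condition is necessary up to logarithms, in the sense that for $L<\kappa$ the error ratio can be arbitrarily large. The third-order tensors generated by functions in \cite{CWY} have logarithmic coherence at every rank.

Tensors are written in calligraphic letters and matrices in capitals. The identity is $\Id$, the spectral norm is $\|\cdot\|$, the pseudoinverse is $X^\dagger$, and $\preceq$ is the semidefinite order. A matrix is orthonormal if its columns are. The letters $C,c$ and the symbol $O(\cdot)$ refer to positive absolute constants, which may change from line to line.

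Section \ref{sec:pre} collects the tools, and Section \ref{sec:coh} defines the coherence. Section \ref{sec:alg} states the algorithm and the main theorems, which are proved in Section \ref{sec:proof}. Section \ref{sec:ex} contains examples and lower bounds, and Section \ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:pre}

We use the mode-$n$ product $\times_n$ and the mode-$n$ unfolding $A_{(n)}$; see \cite{KB}. We identify $\R^{I_2I_3}$ with $\R^{I_2\times I_3}$ so that $g\otimes h$ corresponds to $gh^\top$. The rows of $A_{(1)}$ are then the slices $\A(i,:,:)$, and
\[
(\A\times_2G^\top\times_3H^\top)_{(1)}=A_{(1)}(G\otimes H).
\]
The other modes are treated in the same way.

\subsection{Singular values of random matrices}

A centered Gaussian matrix has the form $Z=Z(x)=\sum_sx_sZ_s$, where $x$ is a standard Gaussian vector. Put $\|Z\|_{L^q}=(\E\|Z\|^q)^{1/q}$ and
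\[
\sigma(Z)^2=\max\{\|\E Z^\top Z\|,\|\E ZZ^\top\|\},\qquad v(Z)=\max_{\|y\|=1}\|Z(y)\|_F .
\]

\begin{theorem}[Lust-Piquard and Pisier, {\cite[\S9.8]{Pis}}]\label{nck}
If $Z$ has at most $d$ rows or at most $d$ columns, and $q\ge\max\{2,\log d\}$, then $\|Z\|_{L^q}\le C\sqrt q\,\sigma(Z)$.
\end{theorem}

This follows from the usual form in Schatten norms, because $\tr(\E Z^\top Z)^{q/2}$ and $\tr(\E ZZ^\top)^{q/2}$ are at most $\sigma(Z)^{q-2}\E\|Z\|_F^2\le d\,\sigma(Z)^q$.

\begin{theorem}[{\cite[Corollary 2.2 and Lemma 2.5]{BBH}}]\label{bbh}
If both dimensions of $Z$ are at most $d$ and $q\ge2$, then
$\|Z\|_{L^q}\le C\sigma(Z)+C(\log^{3/2}d+\sqrt q)\,v(Z)$.
\end{theorem}

\begin{theorem}[{\cite{Tro}}]\label{freed}
Let $D_j$ be symmetric $d\times d$ martingale differences with $\|D_j\|\le\omega$ and $\|\sum_j\E_{j-1}D_j^2\|\le s^2$ almost surely. Then $\max_j\|\sum_{i\le j}D_i\|\le C(s\sqrt t+\omega t)$ with probability at least $1-2de^{-t}$.
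\end{theorem}

We also use Gaussian concentration. A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$, and it deviates from its mean by more than $s\lambda$ with probability at most $2e^{-s^2/2}$.

\section{HOSVD and coherence}\label{sec:coh}

For any orthonormal $Q_1,Q_2,Q_3$ in Problem \ref{prob} one has \cite{VVM}
\begin{equation}\label{hosvd}
\|\A-\widehat\A\|_F^2\le\sum_{n=1}^3\|(\Id-Q_nQ_n^\top)A_{(n)}\|_F^2 .
\end{equation}
For the truncated higher-order SVD (HOSVD) \cite{DDV}, the right-hand side is $\sum_n\Delta_{\mu_n+1}(A_{(n)})^2$. A Gaussian sketch is indifferent to the right singular vectors of $A_{(n)}$. A Kronecker sketch is not, and the next definition measures their effect.

\begin{definition}
Let $V\in\R^{I_2I_3\times r}$ be orthonormal, and view its columns as matrices $V_1,\dots,V_r\in\R^{I_2\times I_3}$. For a symmetric $W\in\R^{r\times r}$ put
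\[
T_2(W)=\sum_{\alpha,\beta}w_{\alpha\beta}V_\alpha V_\beta^\top,\qquad
T_3(W)=\sum_{\alpha,\beta}w_{\alpha\beta}V_\alpha^\top V_\beta,
\]
and $\nu(W)=\max\{\|T_2(W)\|,\|T_3(W)\|\}$. The \emph{coherence} of $V$ is $\kappa(V)=\nu(\Id)$.
\end{definition}

The matrices $T_2(W)$ and $T_3(W)$ are the partial traces of $VWV^\top$. Partial traces also enter the analysis of other tensor sketches; see \cite{CDF}. The maps $T_2,T_3$ preserve the trace and the semidefinite order. Hence $\kappa(V)\le r$. The coherence depends only on the range of $V$, is monotone under inclusion, and grows by at most $1$ when a column is appended.

If $V$ holds the $\mu$ leading right singular vectors of $A_{(1)}$, then
\begin{equation}\label{cond}
\kappa(V)\le\max\{\|A_{(2)}\|^2,\|A_{(3)}\|^2\}\big/\sigma_\mu(A_{(1)})^2 .
\end{equation}
Indeed, $A_{(2)}A_{(2)}^\top\succeq\sum_{\alpha\le\mu}\sigma_\alpha(A_{(1)})^2V_\alpha V_\alpha^\top$, and likewise in mode 3. Section \ref{sec:smooth} shows that the coherence can also be small when the singular values decay rapidly.

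\section{The algorithm and its analysis}\label{sec:alg}

\subsection{Framework for the algorithm}

\begin{algo}\label{alg}
The input consists of $\A$, ranks $\mu_n$ and sketch sizes $a_n,b_n$. For $n=1,2,3$:
\begin{enumerate}
\item Draw independent standard Gaussian matrices $G_n,H_n$ for the two modes other than $n$, with $a_n$ and $b_n$ columns.
\item Form $F_n=A_{(n)}(G_n\otimes H_n)$ by two mode products.
\item Let $Q_n$ hold the $\mu_n$ leading left singular vectors of either (a) $F_n$ or (b) $F_nF_n^\dagger A_{(n)}$.
\end{enumerate}
\end{algo}

Version (a) is \cite[Algorithm 4.1]{CWY}, with its orthonormal basis computed by the SVD as prescribed there. Version (b) truncates after a second pass, as in \cite{HMT}.

For $0<\epsilon,\delta\le1/2$ and an integer $L\ge2$, set
\[
\Lambda=\big(\epsilon^{-1}\log(L/\delta)\big)^{C_0},
\]
where $C_0$ is a sufficiently large absolute constant.

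\begin{theorem}\label{main}
Suppose that $L\le a_n,b_n\le2L$ and $m_n=a_nb_n\ge\mu_n+\Lambda L$ for each $n$. Let $\A$ be any tensor. Let $V^{(n)}$ be any orthonormal matrix with $\mu_n$ columns and $\kappa(V^{(n)})\le L/\Lambda$, and put
\[
D_n=\|A_{(n)}-A_{(n)}V^{(n)}V^{(n)\top}\|_F .
\]
With probability at least $1-\delta$, version {\rm(b)} of Algorithm \ref{alg} satisfies
\begin{equation}\label{mainbound}
\|\A-\widehat\A\|_F^2\le(1+\epsilon)\sum_{n=1}^3\Big(1+\frac{\mu_n}{m_n-\mu_n}\Big)D_n^2 ,
\end{equation}
and version {\rm(a)} satisfies \eqref{mainbound} with $1+\epsilon$ replaced by an absolute constant. In particular, if the $\mu_n$ leading right singular vectors of $A_{(n)}$ have coherence at most $L/\Lambda$, one may take $D_n=\Delta_{\mu_n+1}(A_{(n)})$.
\end{theorem}

For $a_n=b_n=L$, the condition on $m_n$ holds once $L\ge\sqrt{\mu_n}+\Lambda$. Theorem \ref{main} follows from a statement about a single subspace.

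\begin{theorem}\label{matrix}
Let $G\in\R^{I_2\times a}$ and $H\in\R^{I_3\times b}$ be independent standard Gaussian matrices with $L\le a,b\le2L$. Put $\Omega=G\otimes H$ and $m=ab$. Let $V\in\R^{I_2I_3\times r}$ be orthonormal with
\[
\kappa(V)\le L/\Lambda,\qquad K:=m-r\ge\Lambda L,
\]
and let $R$ be a fixed matrix with $RV=0$. With probability at least $1-\delta$, the matrix $X=V^\top\Omega$ satisfies
\begin{gather}
\sigma_r(X)\ge cK/\sqrt m\ge c(\sqrt m-\sqrt r),\label{smin}\\
(1-\epsilon)\frac mK\|R\|_F^2\le\|R\|_F^2+\|R\Omega X^\dagger\|_F^2\le(1+\epsilon)\frac mK\|R\|_F^2,\label{reg}\\
\|R\Omega(\Id-X^\dagger X)\|_F^2\le3K\|R\|_F^2 .\label{ker}
\end{gather}
\end{theorem}

The order in \eqref{smin} is the one known for matrices with independent sub-Gaussian entries \cite{RV}. When only the rank matters, the logarithms and the oversampling can be removed.

\begin{theorem}\label{exact}
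Let $V$ be orthonormal with $r$ columns, and let $G,H$ be independent standard Gaussian matrices with $a$ and $b$ columns. If $ab\ge r$ and $\min\{a,b\}\ge8\kappa(V)$, then $V^\top(G\otimes H)$ has rank $r$ almost surely.
\end{theorem}

Thus Algorithm \ref{alg} almost surely recovers a tensor of multilinear rank $\{\mu_1,\mu_2,\mu_3\}$ if the row space of each unfolding meets these conditions.

\begin{remark}
The implementation in \cite{CWY} takes $m\approx(1+1/\log\mu)\mu$ for large $\mu$. For coherence up to $\sqrt\mu/\operatorname{polylog}\mu$, Theorem \ref{main} shows that their Algorithm 4.1, with this choice, is within a factor $O(\sqrt{\log\mu})$ of the HOSVD bound. The factor claimed in \cite{CWY} is of order $\sqrt{I_2I_3/\mu}$ in mode 1.
\end{remark}

\begin{remark}\label{rem:order}
For a tensor of higher order, split the modes other than $n$ into two groups and use one Gaussian factor for each group. The results then hold with the same proofs. Test matrices with three or more Kronecker factors are not covered.
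\end{remark}

\subsection{Computational complexity analysis}

Let $I_n=I$, $\mu_n=\mu$ and $a_n=b_n=L\approx\sqrt\mu$. Each mode needs $2IL$ random numbers, $2LI^3+2L^2I^2$ operations for the sketch, and $O(IL^4)$ operations for its SVD. Version (a) therefore returns the factors in $O(\sqrt\mu\,I^3)$ operations, compared with $O(\mu I^3)$ for a Gaussian or Khatri--Rao test matrix. The second pass in version (b) costs $O(\mu I^3)$, the same order as forming the core tensor.

\subsection{Comparison with the existing randomized algorithms}

Minster, Li and Ballard \cite[Theorem 5.3]{MLB} analyze Kronecker products of subsampled Hadamard transforms. Each factor has at least $\mu^2$ columns, and the error bound grows with the mode sizes. Haselby {\it et al.} \cite{HINRS} obtain relative error bounds from factors that are each of size at least $\mu$. Both results apply to all tensors, and Section \ref{sec:counter} shows that such generality forces $L\ge\mu$.

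For Khatri--Rao test matrices there are strong results \cite{BM,CEMT,SVB}. They use the independence of the columns, and they oversample by a constant or larger factor. Bhaskara {\it et al.} \cite{BEG} give inverse polynomial lower bounds for the singular values of linear images of Kronecker powers, in a strongly rectangular regime.

The general theory of Gaussian matrices in \cite{BBH} applies to $X$ after conditioning on $G$. It locates the singular values to within about $L^{3/4}\kappa^{1/4}$, which is informative when $m-\mu\gg\mu^{7/8}\kappa^{1/4}$. Theorem \ref{matrix} reaches $m-\mu=\mu^{1/2}\operatorname{polylog}\mu$ throughout the allowed range of $\kappa$. It also handles the dependence between $R\Omega$ and $X$, which are independent in the proof of \eqref{hmt}.

\section{Proof for main theorems}\label{sec:proof}

In Sections \ref{sec:lem}--\ref{sec:mainproof}, $L$ exceeds a large absolute constant, $t\ge\log^3L$, and $V$ is orthonormal with $r\le4L^2$ columns. An event is \emph{likely} if it fails with probability at most $e^{C\log^2L-t}$, which is at most $e^{-t/2}$. An intersection of $e^{C\log^2L}$ likely events is likely.

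For $g\in\R^{I_2}$ let $S(g)=V^\top(g\otimes\Id)$, the matrix with rows $g^\top V_\alpha$. For $W\succeq0$ and standard Gaussian $g$,
\begin{equation}\label{Sg}
\|W^{1/2}S(g)\|_F^2=g^\top T_2(W)g,\qquad \E S(g)S(g)^\top=\Id,\qquad \E S(g)^\top WS(g)=T_3(W).
\end{equation}
If $G$ has columns $g_i$, then $B=V^\top(G\otimes h)$ has columns $S(g_i)h$. Averaging over a standard Gaussian $h$ gives
\begin{equation}\label{Bh}
\E_hBB^\top=M:=\sum_iS(g_i)S(g_i)^\top,\qquad \E_hB^\top WB=G^\top T_2(W)G .
\end{equation}

\subsection{Some lemmas}\label{sec:lem}

Let $Z'$ be an independent copy of a centered Gaussian matrix $Z$. Then $(Z\pm Z')/\sqrt2$ are also independent copies, and Jensen's inequality gives the standard decoupling bound
\begin{equation}\label{dec}
\|Z^\top Z-\E Z^\top Z\|_{L^t}\le\|Z^\top Z-Z'^\top Z'\|_{L^t}\le2\|Z^\top Z'\|_{L^t}.
\end{equation}
The first lemma iterates Theorem \ref{nck}, an idea from \cite{HP,BLNH}.

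\begin{lemma}\label{gram}
Let $Z$ be a centered Gaussian matrix with at most $4L^2$ columns. Suppose that $\|\E Z^\top Z\|\le u$ and $\max\{\|\E ZZ^\top\|,v(Z)^2\}\le w\le u$. Then it is likely that $\|Z^\top Z-\E Z^\top Z\|\le Ct\sqrt{uw}$.
\end{lemma}

\begin{proof}
Let $\widetilde Z$ be the vertical stack of the matrices $Z^\top Z_s$. Conditionally on $Z$ we have $\sigma(Z^\top Z')\le\max\{\sqrt w\|Z\|,\|\widetilde Z\|\}$. The matrix $\widetilde Z$ is Gaussian, with $\|\E\widetilde Z^\top\widetilde Z\|\le uw$. Also $\E\widetilde Z\widetilde Z^\top=NN^\top$, where $N$ has $(s,s')$ block $Z_{s'}^\top Z_s$. For arrays $x=(x_{si})$ and $y=(y_{si})$, the Cauchy--Schwarz inequality gives
\[
x^\top Ny=\sum_{i,i'}\langle Z(y_{\cdot i'})e_i,Z(x_{\cdot i})e_{i'}\rangle
\le\Big(\sum_{i'}\|Z(y_{\cdot i'})\|_F^2\sum_i\|Z(x_{\cdot i})\|_F^2\Big)^{1/2}\le w\|x\|\|y\| .
\]
Hence $\sigma(\widetilde Z)^2\le uw$. Applying Theorem \ref{nck} first in $Z'$ and then in $Z$ yields $\|Z^\top Z'\|_{L^t}\le Ct\sqrt{uw}$. Now use \eqref{dec} and Markov's inequality.
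\end{proof}

The next lemma estimates $G^\top T_2(W)G$ for a matrix $W$ that depends on $G$.

\begin{lemma}\label{flat}
Let $G$ be standard Gaussian and $H$ fixed, each with at most $2L$ columns. Fix $\gamma>0$ and $\rho\ge1$, and let
\[
W=\big(\Id+\gamma^{-1}V^\top(GG^\top\otimes HH^\top)V\big)^{-1}.
\]
It is likely that either $\nu(W)>\rho$ or
\[
\|G^\top T_2(W)G-(\tr W)\Id\|\le C\big(\sqrt{\rho Lt\tr W}+\rho Lt\big).
\]
\end{lemma}

\begin{proof}
Fix a unit vector $x$ and put $g=Gx$. Define $W^x$ in the same way as $W$, with $G(\Id-xx^\top)$ in place of $G$. Then $g$ is standard Gaussian and independent of $W^x$. Condition on $W^x$ and let
\[
\mathcal P=\{U:\ 0\preceq U\preceq W^x,\ \rank(W^x-U)\le2L,\ \nu(U)\le\rho\}.
\]
If $\nu(W)\le\rho$, then $W\in\mathcal P$. So we may assume that $\mathcal P$ is nonempty and fix $U_0\in\mathcal P$. Since $W^x\preceq\Id$, the traces of all members of $\mathcal P$ lie within $2L$ of $\tr W^x$. Define
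\[
f_+(g)=\sup_{U\in\mathcal P}\|U^{1/2}S(g)\|_F,\qquad f_-(g)=\Delta_{2L+1}\big(U_0^{1/2}S(g)\big).
\]
Both functions are $\sqrt\rho$-Lipschitz by \eqref{Sg}. For $U\in\mathcal P$ we have $U\succeq U_0-(W^x-U)$. Weyl's inequality then gives $\lambda_i(S^\top US)\ge\lambda_{i+2L}(S^\top U_0S)$ for $S=S(g)$. Therefore
\[
f_-(g)\le\|U^{1/2}S(g)\|_F\le f_+(g)\qquad\text{for all }U\in\mathcal P .
\]
We have $\E f_+\le\sqrt{\tr W^x}$. By \eqref{Sg}, $\sigma(U_0^{1/2}S)^2\le\rho$, so the variance bound and Theorem \ref{nck} give
\[
\E f_-\ge\E\|U_0^{1/2}S\|_F-\sqrt{2L}\,\E\|U_0^{1/2}S\|\ge\sqrt{\tr U_0}-C\sqrt{\rho Lt}.
\]
By concentration, outside an event of probability $9^{-2L}e^{-t}$, the inequality $\nu(W)\le\rho$ implies
\[
\big|(x^\top G^\top T_2(W)Gx)^{1/2}-(\tr W)^{1/2}\big|\le C\sqrt{\rho Lt}.
\]
A union bound over a $1/4$-net of at most $9^{2L}$ unit vectors $x$ completes the proof.
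\end{proof}

\begin{lemma}\label{mart}
Let $\Psi_1,\dots,\Psi_b$, with $b\le2L$, be adapted positive semidefinite matrices of size at most $4L^2$. Suppose that $\sum_j\|\E_{j-1}\Psi_j\|\le t$ and $(\E_{j-1}\|\Psi_j\|^t)^{1/t}\le\omega\le1$ almost surely. Then it is likely that
\[
\max_j\Big\|\sum_{i\le j}(\Psi_i-\E_{i-1}\Psi_i)\Big\|\le Ct\sqrt\omega .
\]
\end{lemma}

\begin{proof}
Replace $\Psi_j$ by zero when $\|\Psi_j\|>e\omega$. This happens with probability at most $e^{-t}$, and it changes the conditional mean by at most $\omega e^{1-t}$. The truncated matrices satisfy $\Psi_j^2\preceq e\omega\Psi_j$. Theorem \ref{freed} applies with increments bounded by $e\omega$ and $s^2=e\omega t$.
\end{proof}

\subsection{An isotropic resolvent estimate}

\begin{theorem}\label{res}
Let $G,H$ be independent standard Gaussian matrices with $a$ and $b$ columns, where $L/2\le a,b\le2L$. Put $X=V^\top(G\otimes H)$ and $m=ab$, and suppose that $K=m-r\ge0$. For $0<k\le m$ define
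\[
\eta=\frac{k(K+k)}{m+k},\qquad \theta=\max\Big\{\frac{\kappa(V)}L,\frac Lk\Big\},\qquad \xi=t^3\sqrt\theta\,\frac{K+k}k .
\]
Suppose that $\xi\le c$, and fix a unit vector $z\in\R^r$. Then it is likely that
\begin{equation}\label{iso}
z^\top(\eta\Id+XX^\top)^{-1}z=\frac{1+O(\xi)}{K+k}
\end{equation}
and that, with $\Pi=\eta(\eta\Id+XX^\top)^{-1}$ and $M$ as in \eqref{Bh},
\begin{equation}\label{extra}
\|G^\top T_2(\Pi)G\|\le Ck,\qquad \sum_i\|\Pi^{1/2}S(g_i)\|^2\le Ct\theta k,\qquad \frac a2\Id\preceq M\preceq2a\Id .
\end{equation}
\end{theorem}

We reveal the columns $h_j$ of $H$ one at a time and lower the shift as we go, so that the resolvent is nearly a martingale. Moving shifts are familiar from the barrier method \cite{BSS,SV} and from the method of characteristics \cite{SW}. The difficulty here is that every step reuses $G$. Lemma \ref{flat} deals with this as long as the partial traces of the resolvent are small relative to its trace. We show that this property persists along the process.

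\begin{proof}
\emph{Step 1: the processes.} Put $\Gamma=K+k$, $\zeta=t^2\sqrt\theta$ and $\ell_j=b+k/a-j$ for $0\le j\le b$. Then
\[
L/2\le\ell_0\le4L,\qquad 1/\ell_j\le2\theta,\qquad \sum_j1/\ell_j\le C\log L,\qquad L\le\theta k .
\]
For $J\subset\{1,\dots,a\}$, call the pair $(J,j)$ \emph{admissible} if $\ell_j\ge2^{|J|}\ell_b$. This forces $|J|\le\log_2(4L)$, so there are at most $e^{C\log^2L}$ admissible pairs. Let $G^J$ be $G$ without the columns in $J$, and put $a'=a-|J|$. Define
\begin{gather*}
B_j=V^\top(G^J\otimes h_j),\qquad Y_j=\sum_{i\le j}B_iB_i^\top,\qquad \gamma_j=(a'\ell_0-r)\frac{\ell_j}{\ell_0},\\
\Pi_j=(\Id+Y_j/\gamma_j)^{-1},\qquad u_j=\gamma_j+\tr\Pi_j-a'\ell_j .
\end{gather*}
These objects depend on $J$, as does $M=\sum_{i\notin J}S(g_i)S(g_i)^\top$. We display $J$ only when needed. Since $|J|\ell_0\le Ct\theta k\le k/2$, we have $\Gamma/2\le\gamma_0\le\Gamma$. Also $a'\ge a/2$, so $a'\ell_j\ge k/2$.

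For $s=2,3$, let $E_s$ hold orthonormal eigenvectors of $T_s(\Id)$ for the eigenvalues above $1$. There are at most $r$ of them. We follow three order-preserving linear maps:
\[
\Phi_1(U)=\ell_0\,z^\top Uz,\qquad \Phi_s(U)=\theta^{-1}E_s^\top T_s(U)E_s\quad(s=2,3).
\]
We shall prove by induction on $j$, for all admissible pairs at once, that
\begin{equation}\label{H}
|u_j|\le k/4,\qquad \|\Phi_s(\Pi_j)\|\le3\ell_j\quad(s=1,2,3).
\end{equation}
At $j=0$ we have $\Pi_0=\Id$, $u_0=0$ and $\|\Phi_s(\Id)\|\le2\ell_0$. The norm of a positive semidefinite matrix with two diagonal blocks is at most the sum of their norms. Hence \eqref{H} implies
\begin{equation}\label{H2}
\tr\Pi_j\le2a'\ell_j,\qquad \nu(\Pi_j)\le3\theta\ell_j+1\le5\theta\ell_j .
\end{equation}

\emph{Step 2: the randomness of $G$.} It is likely that the following hold for all admissible $(J,j)$.
\begin{enumerate}
\item[(E1)] $\|M-a'\Id\|\le C\zeta a'$. This is Lemma \ref{gram} for the stack of the matrices $S(g_i)^\top$, $i\notin J$, with $u=a'$ and $w=\theta L$.
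\item[(E2)] $\|\Pi_j^{1/2}S(g_i)\|^2\le Ct(1+\nu(\Pi_j))$ for $i\in J$, and $\|S(g_i)\|^2\le Ct(1+\theta L)$ for all $i$. This follows from Theorem \ref{nck} and \eqref{Sg}, because $\Pi^J_j$ is independent of $g_i$ for $i\in J$.
\item[(E3)] The conclusion of Lemma \ref{flat} holds for $G^J$ and $W=\Pi_j$, with $\rho=5\theta\ell_j$.
\end{enumerate}
Call the index $j$ \emph{good} if \eqref{H} and (E1)--(E3) hold for all admissible pairs with second entry at most $j$. This event is determined by $G,h_1,\dots,h_j$. We write $\E_j$ for the expectation conditional on these variables.

If $j$ is good and $(J,j)$ is admissible, then
\begin{equation}\label{C}
\|(G^J)^\top T_2(\Pi_j)G^J-(\tr\Pi_j)\Id\|\le C\zeta a'\ell_j,\qquad
\max_{i\notin J}\|\Pi_j^{1/2}S(g_i)\|^2\le Ct\theta\ell_j .
\end{equation}
The first bound follows from (E3) and \eqref{H2}. If $\ell_0<2\ell_j$, the second follows from $\Pi_j\preceq\Id$ and (E2). Otherwise let $j'<j$ be the largest index with $\ell_{j'}\ge2\ell_j$. Then $\ell_{j'}\le3\ell_j$, the pair $(J\cup\{i\},j')$ is admissible, and
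\[
\Pi^J_j\preceq\Pi^J_{j'}\preceq2\,\Pi^{J\cup\{i\}}_{j'} .
\]
Now apply (E2) and \eqref{H2} to that pair.

\emph{Step 3: adding one block.} Let $(J,j)$ be admissible and let $j-1$ be good. Write $\ell=\ell_j$, $\gamma=\gamma_j$, $B=B_j$ and $W=(\Id+Y_{j-1}/\gamma)^{-1}$. Since $\gamma_{j-1}=\gamma(\ell+1)/\ell$, direct calculation and the Woodbury formula give
\begin{equation}\label{upd}
\Pi_{j-1}=(\ell+1)W(\ell\Id+W)^{-1},\qquad
\Pi_j=W-WB(\gamma\Id+B^\top WB)^{-1}B^\top W .
\end{equation}
In particular $W\preceq\Pi_{j-1}\preceq(1+1/\ell)W$. So \eqref{H2}, \eqref{C} and the bounds on $\Phi_s$ in \eqref{H} hold for $W$ and $\ell$, with larger constants. Put
\[
\lambda=\gamma_{j-1}+\tr\Pi_{j-1}=a'(\ell+1)+u_{j-1},\qquad q=\gamma+\tr(W-W^2).
\]
Then $a'\ell/2\le\lambda\le2a'\ell$ and $0\le q\le\lambda$. Since $\rank Y_{j-1}\le a'(j-1)$, at least $r-a'(j-1)$ eigenvalues of $W$ equal $1$. Therefore
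\begin{equation}\label{q}
q\le\lambda-r+a'(j-1)=\gamma_0+u_{j-1}\le2\Gamma .
\end{equation}

Conditionally on $G,h_1,\dots,h_{j-1}$, it is likely that
\begin{gather}
\|\gamma\Id+B^\top WB-\lambda\Id\|\le C\zeta a'\ell,\label{blockA}\\
\tr\big(\gamma\Id+B^\top(W-W^2)B\big)=a'q+O(\zeta a'\Gamma).\label{blockB}
\end{gather}
For \eqref{blockA}, apply Lemma \ref{gram} to $W^{1/2}B$. By \eqref{Bh}, (E1) and \eqref{C}, we may take $u=Ca'\ell$ and $w=Ct\theta a'\ell$, and the mean of $\gamma\Id+B^\top WB$ is within $C\zeta a'\ell$ of $\lambda\Id$. For \eqref{blockB}, apply Gaussian concentration to $\|(W-W^2)^{1/2}B\|_F$. By (E1) and \eqref{q}, its second moment is $a'\tr(W-W^2)+O(\zeta a'\Gamma)\le Ca'\Gamma$. By \eqref{C}, its squared Lipschitz constant is at most $Ct\theta a'\ell\le Ct\theta a'\Gamma$.

\emph{Step 4: the trace.} Suppose that \eqref{blockA} and \eqref{blockB} hold at all steps up to $j$. The first identity in \eqref{upd} gives $\Pi_{j-1}-W=(W-W^2)(\ell\Id+W)^{-1}$, and hence
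\[
\gamma+\tr W=\lambda-\frac q{\ell+1}+O(q/\ell^2).
\]
The second identity gives
\begin{align*}
\tr\Pi_j&=\tr W-a'+\tr\big[(\gamma\Id+B^\top WB)^{-1}(\gamma\Id+B^\top(W-W^2)B)\big]\\
&=\tr W-a'+\frac{a'q}\lambda+O(\zeta\Gamma/\ell).
\end{align*}
Combining these, we obtain
\[
u_j=\Big(1-\frac q{(\ell+1)\lambda}\Big)u_{j-1}+O(\zeta\Gamma/\ell).
\]
The factor in parentheses lies in $[0,1]$, so the errors add without amplification:
\begin{equation}\label{u}
|u_j|\le C\zeta'k,\qquad\text{where }\ \zeta'=\zeta\,\frac\Gamma k\log L\le\frac\xi{\log L}.
\end{equation}
This proves the first part of \eqref{H}.

\emph{Step 5: the maps $\Phi_s$.} Let $\Xi_j=WBB^\top W/(a'\ell^2)$. By (E1), $\E_{j-1}\Xi_j$ lies between $(1\pm C\zeta)W^2/\ell^2$. By \eqref{blockA} and \eqref{u}, the matrix $(\gamma\Id+B^\top WB)^{-1}$ lies between $(1\pm C\zeta')\Id/(a'\ell)$. Moreover,
\[
0\preceq W(\ell\Id+W)^{-1}-W/\ell+W^2/\ell^2\preceq W/\ell^3 .
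\]
Substituting in \eqref{upd}, the terms $W^2/\ell^2$ cancel, and
\begin{equation}\label{drift}
\pm\Big(\frac{\Pi_j}{\ell_j}-\frac{\Pi_{j-1}}{\ell_{j-1}}+\Xi_j-\E_{j-1}\Xi_j\Big)\preceq C\zeta'\Big(\Xi_j+\frac W{\ell^2}\Big).
\end{equation}

Fix $J$ and $s$. Let $\Psi_j=\Phi_s(\Xi_j)$ if $(J,j)$ is admissible and $j-1$ is good, and let $\Psi_j=0$ otherwise. We check the hypotheses of Lemma \ref{mart}, using only that $j-1$ is good. Both $\|\Phi_s(W/\ell^2)\|$ and $\|\E_{j-1}\Psi_j\|$ are at most $C/\ell$, so their sums over $j$ are at most $C\log L\le t$.

By \eqref{C}, each column $y=WS(g_i)h_j$ of $WB$ is conditionally Gaussian, with covariance at most $Ct\theta\ell\,W$. We can write $\Phi_s(yy^\top)=ZZ^\top$, where for $s=1,2,3$ respectively
\[
Z=\sqrt{\ell_0}\,z^\top y,\qquad Z=\theta^{-1/2}E_2^\top\sum_\alpha y_\alpha V_\alpha,\qquad Z=\theta^{-1/2}E_3^\top\sum_\alpha y_\alpha V_\alpha^\top .
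\]
In each case $Z$ has at most $r$ rows and
\[
\sigma(Z)^2\le Ct\theta\ell\max\{\Phi_1(W),\nu(W)/\theta\}\le Ct\theta\ell^2 .
\]
Theorem \ref{nck} and the triangle inequality over the $a'$ columns give $(\E_{j-1}\|\Psi_j\|^t)^{1/t}\le Ct^2\theta$. By Lemma \ref{mart}, it is likely that all partial sums of $\Psi_j-\E_{j-1}\Psi_j$ have norm at most $C\zeta$.

\emph{Step 6: conclusion.} Work on the intersection of the likely events of Steps 2, 3 and 5. The index $0$ is good. If $j-1$ is good, so are all earlier indices. Applying $\Phi_s$ to \eqref{drift} and summing over the steps then gives
\begin{equation}\label{final}
\big\|\Phi_s(\Pi_j/\ell_j)-\Phi_s(\Id/\ell_0)\big\|\le C\zeta+C\zeta'\log L\le C\xi\le1 .
\end{equation}
Together with \eqref{u}, this shows that $j$ is good. Hence every index is good.

Finally take $J=\emptyset$ and $j=b$. Then $\gamma_b=\eta$, $a\ell_b=k$ and $\ell_0\Pi_b/\ell_b=\Gamma(\eta\Id+XX^\top)^{-1}$. So \eqref{final} with $s=1$ is \eqref{iso}, and \eqref{extra} follows from \eqref{H2}, \eqref{C} and (E1).
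\end{proof}

\subsection{Proving Theorems \ref{main} and \ref{matrix}}\label{sec:mainproof}

\begin{proof}[Proof of Theorem \ref{matrix}]
Since $\Lambda L\le m\le4L^2$, we have $L\ge\Lambda/4$, so $L$ is large. Take $t=C\log^3(L/(\epsilon\delta))$ and $\tau=c\epsilon$. We use Theorem \ref{res} only with $\tau K\le k\le K/2$ and with coherence at most $\kappa(V)+1$. Then $\theta\le C/(\tau\Lambda)$, and $\xi\le Ct^3\tau^{-3/2}\Lambda^{-1/2}\le\tau^2$ if $C_0$ is large enough.

\emph{The smallest singular value.} Set aside $d=\lfloor K/(2a)\rfloor$ columns of $H$, so that $K/4\le ad\le K/2$ and $d\le b/2$. Write $XX^\top=Y'+Y''$, where $Y''$ comes from these columns. Apply Theorem \ref{res} to the other $b-d$ columns with $k=c_1K$, where $c_1\le1/16$ is an absolute constant chosen below, before $\tau$ is fixed. We obtain $\Pi=(\Id+Y'/\eta)^{-1}$ satisfying \eqref{extra}, with
\[
c_1K^2/(4m)\le\eta\le c_1K .
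\]

Condition on $G$ and on those $b-d$ columns. Let $Z=[Z^{(1)},\dots,Z^{(d)}]$, where $Z^{(l)}=\Pi^{1/2}V^\top(G\otimes h_l)$ and $h_l$ runs over the columns set aside. By \eqref{Bh} and \eqref{extra},
\[
\E Z^{(l)\top}Z^{(l)}\preceq Ck\Id,\qquad \frac a2\Pi\preceq\E Z^{(l)}Z^{(l)\top}\preceq2a\Id,\qquad v(Z)^2=v(Z^{(l)})^2\le k/t .
\]
Theorem \ref{bbh} gives $\|Z^{(l)}\|_{L^t}\le C\sqrt k$ and $\|Z\|_{L^t}\le C\sqrt K$. Let $Z'$ be an independent copy of $Z$. Conditionally on $Z$,
\[
\sigma(ZZ'^\top)^2\le Ck\|Z\|^2+2a\sum_l\|Z^{(l)}\|^2,\qquad v(ZZ'^\top)^2\le\|Z\|^2k/t .
\]
A second use of Theorem \ref{bbh} gives $\|ZZ'^\top\|_{L^t}\le C\sqrt{kK}$, with $C$ independent of $c_1$. By \eqref{dec} applied to $Z^\top$, it is likely that
\[
\Pi^{1/2}Y''\Pi^{1/2}=ZZ^\top\succeq\frac K8\Pi-C\sqrt{c_1}\,K\Id\succeq\frac K8\Pi-\frac K{16}\Id ,
\]
provided $c_1$ is small. This says that $Y''\succeq\frac K{16}(\Id-Y'/\eta)$. As $16\eta/K\le1$,
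\[
XX^\top\succeq Y'+\frac{16\eta}KY''\succeq\eta\Id ,
\]
which proves \eqref{smin}.

\emph{One residual direction.} Fix a unit vector $y$ with $V^\top y=0$. For $\eta\ge0$ define
\[
f(\eta)=\min_w\big\{\|\Omega^\top(y-Vw)\|^2+\eta(1+\|w\|^2)\big\}.
\]
The function $f$ is increasing and concave, with $f'(\eta)=1+\|w_\eta\|^2$, where $w_\eta=(\eta\Id+XX^\top)^{-1}X\Omega^\top y$ is the minimizer. By the Schur complement formula, $1/f(\eta)$ is the last diagonal entry of the resolvent in \eqref{iso} for the orthonormal matrix $[V,y]$.

Apply Theorem \ref{res} to $[V,y]$ with $k=i\tau K$ for $i=1,2,3$. The corresponding shifts are $\eta_i=(1+O(\tau))\,i\tau K^2/m$, and it is likely that
\begin{equation}\label{three}
f(\eta_i)=(K-1+i\tau K)(1+O(\tau^2))\qquad(i=1,2,3).
\end{equation}
The difference quotients of $f$ on $[\eta_1,\eta_2]$ and $[\eta_2,\eta_3]$ then equal $(1+O(\tau))m/K$. By concavity, so does $f'(\eta_2)$. We have $w_0=(\Id+\eta_2(XX^\top)^{-1})w_{\eta_2}$, and \eqref{smin} gives $\eta_2\|(XX^\top)^{-1}\|=O(\tau)$. Since $w_0^\top=y^\top\Omega X^\dagger$, we conclude that
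\begin{equation}\label{one}
1+\|y^\top\Omega X^\dagger\|^2=(1+O(\tau))\frac mK,\qquad \|y^\top\Omega(\Id-X^\dagger X)\|^2=f(0)\le2K .
\end{equation}

\emph{A general residual.} Normalize $\|R\|_F=1$ and write $R^\top R=\sum_ls_ly_ly_l^\top$, with unit vectors $y_l$ orthogonal to $V$ and $\sum_ls_l=1$. The quantities in \eqref{reg} and \eqref{ker} are the averages, with weights $s_l$, of those in \eqref{one}. Let $\mathcal E_l$ be the event that \eqref{three} fails for $y_l$. On \eqref{smin} we have $\sigma_r(X)\ge1$, so these failures change the averaged estimates by at most
\[
\chi=\sum_ls_l\,\mathbf 1_{\mathcal E_l}\big(m+\|\Omega^\top y_l\|^2\big).
\]
Each entry of $\Omega^\top y_l$ has fourth moment at most $9$, so $\E\|\Omega^\top y_l\|^4\le9m^2$. The Cauchy--Schwarz inequality gives $\E\chi\le4me^{-t/4}$. By Markov's inequality, $\chi\le\tau$ with probability at least $1-\delta/2$. This proves \eqref{reg} and \eqref{ker}.
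\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a mode, and write $A=A_{(n)}$, $V=V^{(n)}$, $Q=Q_n$ and $R=A-AVV^\top$. Apply Theorem \ref{matrix} with $r=\mu_n$ and failure probability $\delta/3$, enlarging $C_0$. Since $XX^\dagger=\Id$, the matrix $\widetilde A=A\Omega X^\dagger V^\top$ satisfies $A-\widetilde A=R-R\Omega X^\dagger V^\top$. The two terms have orthogonal row spaces, so \eqref{reg} gives
\[
\|A-\widetilde A\|_F^2\le(1+\epsilon)\frac mKD_n^2 .
\]
The matrix $\widetilde A$ has rank at most $\mu_n$, and its columns lie in the range of $A\Omega$. Version (b) is at least as accurate as every such matrix.

In version (a), $Q$ gives a best rank-$\mu_n$ approximation of $A\Omega$. Therefore
\[
\|(\Id-QQ^\top)A\Omega\|_F\le\|A\Omega(\Id-X^\dagger X)\|_F=\|R\Omega(\Id-X^\dagger X)\|_F\le\sqrt{3K}\,D_n .
\]
By \eqref{smin},
\[
\|(\Id-QQ^\top)A\|_F\le\|A-\widetilde A\|_F+\|(\Id-QQ^\top)A\Omega\|_F\|X^\dagger\|\le C\sqrt{m/K}\,D_n .
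\]
Since $m/K=1+\mu_n/(m_n-\mu_n)$, both claims follow from \eqref{hosvd}.
\end{proof}

\subsection{Proving Theorem \ref{exact}}

\begin{proof}
Assume $a\le b$, write $\kappa=\kappa(V)$, and work over $\mathbb C$. Let $\mathbb V$ be the span of $V_1,\dots,V_r$, and let $\mathbb V_\rho$ be its set of matrices of rank $\rho\ge1$.

Take $U\in\mathbb V_\rho$, and let $P_1,P_2$ be the orthogonal projectors of rank $\rho$ with $P_1U=U=UP_2$. A tangent vector $Y$ to $\mathbb V_\rho$ at $U$ satisfies $(\Id-P_1)Y(\Id-P_2)=0$. Hence $\|Y\|_F^2\le\|P_1Y\|_F^2+\|YP_2\|_F^2$. Sum this over an orthonormal basis of the tangent space, and extend the sum on the right to an orthonormal basis of $\mathbb V$. The result is
\[
\dim\mathbb V_\rho\le\min\{r,2\rho\kappa\}.
\]

Next consider the pairs $(G,H)$ with $G^\top UH=0$. Those with $\rank(G^\top U)=s$ form a set of codimension $(a-s)(\rho-s)+sb$. If $\rho\ge a+b$, this number is at least $ab\ge r$. If $\rho<a+b$, it is at least $a\rho/2$ for $s<a/2$, and at least $ab/2\ge a\rho/4$ for $s\ge a/2$. Since $a\ge8\kappa$, the codimension is always at least $\dim\mathbb V_\rho$.

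The equation is unchanged when $U$ is scaled, so $U$ ranges over a projective family of dimension $\dim\mathbb V_\rho-1$. The pairs that annihilate some nonzero $U\in\mathbb V$ therefore lie in a proper algebraic subset. Thus some $r\times r$ minor of $V^\top(G\otimes H)$ is a nonzero polynomial, and it is almost surely nonzero at a real Gaussian point.
\end{proof}

\section{Examples}\label{sec:ex}

The examples in this section are analytic. No numerical experiments are reported.

\subsection{Tensors generated by functions}\label{sec:smooth}

Let $a_{ijk}=f(p_1i+p_2j+p_3k)$ for $1\le i,j,k\le I$, where $f$ is arbitrary and $p_1,p_2,p_3$ are positive integers with maximum $p$. This includes the test tensors $1/(i+j+k)$ and $1/\ln(i+2j+3k)$ of \cite{CWY}.

Each slice $\A(i,:,:)$ is constant on the lines where $p_2j+p_3k$ is constant. Let $V$ consist of the normalized indicator matrices of these lines. A line meets each row and each column at most once. So $T_2(\Id)$ is diagonal, with $j$th entry $\sum_k1/N_{jk}$, where $N_{jk}$ counts the grid points on the line through $(j,k)$. Moving along the line in steps $\pm(p_3,-p_2)$ shows that $N_{jk}\ge k/(2p)$ for $j\le I/2$, and $N_{jk}\ge(I+1-k)/(2p)$ otherwise.

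The same argument applies to $T_3$ and to the other modes. By monotonicity, every subspace of the row space of an unfolding has coherence at most $2p(1+\log I)$, whatever the singular values are.

\subsection{A sparse tensor}\label{sec:counter}

Let the sketch sizes in mode 1 be $a,b$ with $ab\ge\mu$. Let $\kappa$ be an integer with $b<\kappa\le\mu$, and let $0<\tau<1$. Choose $\mu$ distinct pairs $(j_i,k_i)$ with $\mu<j_i\le\mu+a$ and $\mu<k_i\le\mu+b$. With $\circ$ denoting the outer product, put
\[
\A=\sum_{i\le\kappa}e_i\circ e_1\circ e_i+\sum_{\kappa<i\le\mu}e_i\circ e_i\circ e_i+\tau\sum_{i\le\mu}e_{\mu+i}\circ e_{j_i}\circ e_{k_i}.
\]
The $\mu$ leading right singular vectors of $A_{(1)}$ have coherence exactly $\kappa$, and $\Delta_{\mu+1}(A_{(n)})\le\tau\sqrt\mu$ for all $n$.

Rows $\mu+1,\dots,2\mu$ of $F_1$ are multiples of distinct rows of a Kronecker product of two almost surely invertible matrices. So $\rank F_1\ge\mu$, and in both versions of Algorithm \ref{alg} the columns of $Q_1$ lie in the range of $F_1$. The first $\kappa$ rows of $F_1$ are $G_1(1,:)\otimes H_1(i,:)$, and they have rank at most $b$. The same then holds for the first $\kappa$ rows of the mode-1 unfolding of $\widehat\A$. Hence
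\[
\|\A-\widehat\A\|_F^2\ge\kappa-b\ge1\qquad\text{almost surely}.
\]
Letting $\tau\to0$, we see that no relative error bound holds at coherence $\kappa>b$.

Now let $\kappa=\mu$ be a large square, and take all sketch sizes equal to $2\sqrt\mu$ and all $I_n=5\mu$. The hypotheses of \cite[Theorem 4.1]{CWY} hold, and for small $\tau$ its conclusion fails almost surely. The proof there uses the inequality $\sigma_{\min}(Q^\top A)\ge\sigma_{\min}(A)$ for a tall $A$ and an orthonormal $Q$ \cite[Lemma 5.1]{CWY}. That inequality fails when the ranges of $Q$ and $A$ are orthogonal.

\subsection{Tucker form tensors plus noise}

Let $\A=\A_0+\mathcal N$, where $\A_0$ has multilinear rank $\{\mu,\mu,\mu\}$ and $\mathcal N$ is arbitrary. If $V^{(n)}$ spans the row space of the $n$th unfolding of $\A_0$, then $D_n\le\|\mathcal N\|_F$. So Theorem \ref{main} needs small coherence only for the signal $\A_0$. By \eqref{cond}, this coherence is bounded when the three unfoldings of $\A_0$ have bounded condition numbers. It equals $1$ when $\A_0$ is orthogonally decomposable, for any nonzero weights.

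Noise also shows that the factor $m/K$ for each mode cannot be improved. Fix any $V,a,b$ as in Theorem \ref{matrix}, and let $I_2,I_3\to\infty$, padding $V$ with zeros. Put $D^2=I_2I_3-r$, $s=D^2$ and $A=sVV^\top+(\Id-VV^\top)$, so that $\Delta_{r+1}(A)=D$. Let $\lambda$ be the least eigenvalue of $\Omega^\top\Omega-X^\top X$. By the law of large numbers, $\lambda/D^2\to1$. Splitting the error along $V$ and its orthogonal complement, we find for every $F$ that
\begin{align*}
\|A-A\Omega F\|_F^2&\ge s^2\|\Id-XFV\|_F^2+\lambda\|FV\|_F^2+D^2-m\\
&\ge\lambda\tr(\lambda s^{-2}\Id+XX^\top)^{-1}+D^2-m .
\end{align*}
Divided by $D^2$, the last expression tends to $1+\tr(XX^\top)^{-1}$. Apply \eqref{iso} with $k=c\epsilon K$ to the $r$ coordinate vectors. It shows that this limit is at least $(1-\epsilon)m/K$ with probability at least $1-\delta$.

\section{Conclusion and discussion}\label{sec:end}

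A Kronecker sketch of square-root size can fail completely on a coherent tensor. Once the coherence is below the factor size by a polylogarithmic margin, the sketch obeys the Gaussian error bound with only additive oversampling in each factor.

Three questions remain. First, the exponent $C_0$ produced by the proof is large, so Theorem \ref{main} gives no numerical guarantee at the ranks tested in \cite{CWY}. Second, we do not know whether the term $\Lambda L$ is needed. Theorem \ref{exact} suggests that the Gaussian bound may persist down to bounded $m-\mu$. Third, with three or more Kronecker factors, Lemma \ref{flat} would have to hold for vectors $x$ that are entangled across several modes. Our argument, which removes one column of one factor, does not reach such vectors.

\end{document}
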